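# Exact Prediction as a Short Route to Koopman Invariants in Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) tend to group time-series windows by dynamical regime. Ruiz-Morales et al. (2025) explain this through a theorem that characterizes the minimizers of an idealized JEPA loss and shows that regime indicators are among them. Their proof combines an orthogonal decomposition of the loss with a lemma on Koopman eigenfunctions. We prove the whole theorem in a few lines without either: zero loss is a single almost-sure equation, and each assertion follows by conditioning that equation or substituting into it. The proof applies unchanged to non-linear predictors and non-quadratic losses. We also treat the converse stated in their appendix, showing that it holds exactly when every regime is ergodic at the prediction horizon.

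## 1 Introduction

Self-supervised models can recover structure that their training objectives never mention. JEPAs (LeCun 2022), which predict the representation of one observation from that of another, are an example. When trained on time series, they often separate the regimes that generated the data without seeing any labels.

Ruiz-Morales et al. (2025, Theorem 3.4, "JEPA Learns Regime Indicators") relate this behavior to the Koopman operator. They first establish that regime indicators are Koopman eigenfunctions. They then split the loss into a mean prediction error and a stochasticity error, prove that the cross term vanishes, and examine the two errors separately. This raises a natural question: how much of that analysis does the theorem need?

Splitting the objective is common in JEPA theory. Huang (2026, Appendix L.2) uses the same cross-term calculation to identify the optimal predictor, and Levy, Lidayan, and Goldberg (2026) give an information-theoretic split. Such formulas are useful when some error is unavoidable. Here the optimal error is zero, so we can work directly with the equation "prediction equals target."

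That viewpoint has precedents. For deterministic systems, Takeishi, Kawahara, and Yairi (2017, Theorem 1) show that exact linear prediction of a set of observables is equivalent to Koopman invariance of their span. Sobal et al. (2022) observe that features constant along a trajectory give a JEPA perfectly predictable targets. The theorem below, and the use of regime indicators as such features, are due to Ruiz-Morales et al., whose proof is the only earlier one we know.

This paper makes two contributions:

1. We give a short, self-contained proof of the full theorem, with no loss decomposition and no preliminary lemma.
2. We determine exactly when the accompanying converse holds, using a textbook level-set argument.

Section 2 fixes the setting, and Section 3 states the results. Section 4 gives two examples, Section 5 compares the proofs, and Section 6 concludes. Complete proofs are in Appendix A.

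## 2 Theoretical Framework

We keep the setting and notation of Ruiz-Morales et al.

### 2.1 JEPA Model and Idealized Loss

Let $(x_t)$ be a stationary process of windows in $\mathcal X=\mathbb R^d$, each with law $\mu$, and fix a horizon $\Delta\ge1$. An encoder is a map $f:\mathcal X\to\mathbb R^k$ with components $f_j\in L^2(\mu)$. A predictor is a measurable map $g:\mathbb R^k\to\mathbb R^k$. The idealized model uses the same encoder for context and target, so its loss is

$$
L(f,g)=\mathbb E\,\bigl\|g(f(x_t))-f(x_{t+\Delta})\bigr\|_2^2 .
$$

### 2.2 Koopman Operator

**Definition 2.1 ($\Delta$-Step Koopman Operator).** For an integrable observable $\psi$, set

$$
(\mathcal K\psi)(x)=\mathbb E[\psi(x_{t+\Delta})\mid x_t=x].
$$

The operator acts on encoders componentwise. We need only this definition.

## 3 Theoretical Justification by Exact Prediction

We first describe the regimes, then state the theorem and its consequences for clustering.

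### 3.1 Dynamical Regimes and Their Indicators

**Assumption 3.1 (Finite Mixture of Ergodic Regimes).** We have $\mu=\sum_{i=1}^r\alpha_i\mu_i$, with positive weights summing to one. The $\mu_i$ are ergodic invariant probability measures carried by essentially disjoint measurable sets $\mathcal X_i$. A trajectory that starts in $\mathcal X_i$ almost surely (a.s.) stays there.

Write $\chi_i=\mathbf 1_{\mathcal X_i}$ and $\mathcal V=\operatorname{span}\{\chi_1,\dots,\chi_r\}$. Up to $\mu$-null sets, the regimes partition $\mathcal X$, and $\mathcal V$ consists of the functions constant on each regime. These null sets can be ignored because both $x_t$ and $x_{t+\Delta}$ have law $\mu$.

### 3.2 Minimizers of the JEPA Loss

**Assumption 3.2 (Linear Predictor).** The predictor has the form $g(z)=Mz$ with $M\in\mathbb R^{k\times k}$.

We write $L(f,M)$ for the resulting loss and $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$.

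**Theorem 3.3 (Ruiz-Morales et al. 2025).** *Suppose that Assumptions 3.1 and 3.2 hold and that $k\ge r$.*

**(i)** *The global minimum of $L$ is $0$. A pair $(f,M)$ attains it if and only if*

- *(a) $(\mathcal Kf_j)(x_t)=f_j(x_{t+\Delta})$ a.s. for every $j$, and*
- *(b) $Mf=\mathcal Kf$ holds $\mu$-almost everywhere.*

**(ii)** *Both conditions hold whenever every $f_j$ lies in $\mathcal V$ and $M$ is the identity on $\operatorname{span}f(\mathcal X)$.*

**(iii)** *For $f^*=(\chi_1,\dots,\chi_r,0,\dots,0)^T$, the pair $(f^*,M)$ is a global minimizer if and only if $Me_i=e_i$ for all $i\le r$. In particular, $M^*=\operatorname{diag}(I_r,0)$ is optimal.*

*Proof Intuition.* At zero loss the future representation is a function of the present window, so it equals its own conditional expectation. The prediction, the target, and the Koopman image therefore coincide. A representation that depends only on the regime never changes, so the identity predicts it exactly. Appendix A.1 contains the complete proof.

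### 3.3 Implication for Latent Space Clustering

An encoder with components in $\mathcal V$ has the form $f=A(\chi_1,\dots,\chi_r)^T$, and it sends regime $i$ to the $i$-th column of $A$. If the components span $\mathcal V$, then $A$ has rank $r$ and the regimes occupy $r$ distinct points. Full rank is sufficient for this separation but not necessary, as the columns $e_1$ and $2e_1$ show.

The appendix of Ruiz-Morales et al. adds a converse to the theorem: a minimizer whose predictor acts as the identity has its components in $\mathcal V$. This depends on the lag at which ergodicity is assumed.

**Definition 3.4 (Ergodicity at Lag $m$).** Regime $i$ is *ergodic at lag $m$* if $\mu_i(B)\in\{0,1\}$ for every measurable $B\subseteq\mathcal X_i$ satisfying $\mathbf 1_B(x_{t+m})=\mathbf 1_B(x_t)$ a.s.

Ordinary ergodicity gives this property for $m=1$. Ergodicity of the $\Delta$-step dynamics gives it for $m=\Delta$.

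**Proposition 3.5 (Exact Scope of the Converse).** *Under Assumptions 3.1 and 3.2, the following are equivalent:*

1. *Every regime is ergodic at lag $\Delta$.*
2. *Whenever $(f,M)$ is a global minimizer and $M$ is the identity on $\operatorname{span}f(\mathcal X)$, every $f_j$ lies in $\mathcal V$.*

*Proof Intuition.* The level sets of an invariant feature are invariant sets, and the indicator of an invariant set is an invariant feature. See Appendix A.2.

## 4 Analytical Examples

Two scalar processes illustrate the scope of these results. In both, $d=r=k=1$, the measure $\mu$ is uniform on $\{-1,1\}$, the encoder is $f(x)=x$, and $M=1$.

### 4.1 A Periodic Regime

Let $x_{t+1}=-x_t$ and $\Delta=2$. This is the standard example of an ergodic map whose square is not ergodic. The loss is zero because $x_{t+2}=x_t$, yet $f$ is non-constant and so lies outside $\mathcal V$.

Thus, if Assumption 3.1 means one-step ergodicity, the converse can fail. Since $\mathcal Kf=f$, so can the identification of $\mathcal V$ with the whole fixed space of $\mathcal K$ in Lemma 3.2(d) of Ruiz-Morales et al. If the assumption means ergodicity at lag $\Delta$, Proposition 3.5 proves their converse in full. Theorem 3.3 holds under either reading.

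### 4.2 An Independent Regime

Let the $x_t$ be independent, so that $\mathcal Kf=0$, and measure error by absolute value. Then

$$
\mathbb E|f(x_t)-f(x_{t+\Delta})|=1,
$$

whereas

$$
\mathbb E|f(x_t)-(\mathcal Kf)(x_t)|+\mathbb E|(\mathcal Kf)(x_t)-f(x_{t+\Delta})|=2 .
$$

The two-term decomposition is therefore false for the $\ell_1$ loss, which is used in video JEPAs (Bardes et al. 2024). As explained next, our proof still applies to that loss.

## 5 Results and Discussion

The table compares the complete arguments, including their supporting results.

| Assertion | Original proof | Present proof |
|---|---|---|
| Characterization (i) | Insert $\mathcal Kf$, expand the square, cancel the cross term by iterated expectation, and set both errors to zero | Condition one equation on $x_t$ |
| Sufficiency (ii) | Prove pathwise and Koopman invariance of $\mathcal V$, then evaluate both errors | Use pathwise invariance once |
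| Indicator encoder (iii) | Partition $M$ into four blocks and solve | Read the equation on each regime |
| Appendix converse | Cite the dimension of the Koopman fixed space | Consider level sets |

The saving in (i) comes from not using orthogonality. The only properties of the squared distance that enter are that it is non-negative and that it vanishes exactly when its arguments agree. Linearity of the predictor is not used either. Hence the same proof works for integrable encoders, measurable predictors, and any measurable discrepancy with those two properties: one simply reads $g(z)$ for $Mz$.

The results have limitations. They concern exact minimizers, and the original decomposition remains informative when the loss is positive. Like the original theorem, they do not address training dynamics or exclude collapse, since the zero encoder is also optimal.

## 6 Conclusion

The theorem of Ruiz-Morales et al. follows directly from the equation for exact prediction. Conditioning the equation gives the Koopman characterization, and confinement to a regime makes the indicators solve it. Ergodicity matters only for the converse, where it is needed at the prediction horizon. A natural next step is to study regimes with rare transitions, whose indicators are only approximately predictable.

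## References

Bardes, A.; et al. 2024. Revisiting Feature Prediction for Learning Visual Representations from Video. arXiv:2404.08471.

Huang, Y. 2026. Gaussian Joint Embeddings for Self-Supervised Representation Learning. arXiv:2603.26799.

LeCun, Y. 2022. A Path Towards Autonomous Machine Intelligence. OpenReview.

Levy, M.; Lidayan, A.; and Goldberg, Y. 2026. Predictive Closure: A Set-Level Characterization of JEPA's Feature Selection. arXiv:2610.27364.

Ruiz-Morales, P.; Vanoost, D.; Pissoort, D.; and Verbeke, M. 2025. Koopman Invariants as Drivers of Emergent Time-Series Clustering in Joint-Embedding Predictive Architectures. arXiv:2511.09783.

Sobal, V.; et al. 2022. Joint Embedding Predictive Architectures Focus on Slow Features. arXiv:2211.10831.

Takeishi, N.; Kawahara, Y.; and Yairi, T. 2017. Learning Koopman Invariant Subspaces for Dynamic Mode Decomposition. *Advances in Neural Information Processing Systems* 30.

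Walters, P. 1982. *An Introduction to Ergodic Theory*. Springer.

## Appendix A: Detailed Proofs for Section 3

### A.1 Proof of Theorem 3.3

A non-negative random variable has mean zero exactly when it vanishes a.s. Hence $L(f,M)=0$ if and only if

$$
f(x_{t+\Delta})=Mf(x_t)\quad\text{a.s.}\tag{$\star$}
$$

Since $L\ge0$ and $f=0$ satisfies $(\star)$, the minimum is $0$ and the global minimizers are exactly the solutions of $(\star)$.

**(i)** Conditioning $(\star)$ on $x_t$ gives $(\mathcal Kf)(x_t)=Mf(x_t)$ a.s., which is (b). Substituting this into $(\star)$ gives (a). Conversely, (a) and (b) give $f(x_{t+\Delta})=(\mathcal Kf)(x_t)=Mf(x_t)$ a.s., which is $(\star)$.

**(ii)** The two windows a.s. lie in the same regime, and $f$ is constant on each regime. So $f(x_{t+\Delta})=f(x_t)=Mf(x_t)$ a.s. This is $(\star)$, and (i) gives (a) and (b).

**(iii)** On the event $x_t\in\mathcal X_i$, equation $(\star)$ for $f^*$ reads $e_i=Me_i$. These $r$ events have probabilities $\alpha_i>0$ and cover almost all outcomes, so $(\star)$ holds exactly when $Me_i=e_i$ for all $i\le r$. $\blacksquare$

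### A.2 Proof of Proposition 3.5

**(1) ⇒ (2).** We use the classical level-set argument (see Walters 1982, Chapter 1). For a pair as in (2), equation $(\star)$ gives $f_j(x_{t+\Delta})=f_j(x_t)$ a.s. The two windows also share a regime. Hence, for every real $c$, the set $B=\mathcal X_i\cap\{f_j\le c\}$ satisfies $\mathbf 1_B(x_{t+\Delta})=\mathbf 1_B(x_t)$ a.s. By (1), the distribution function of $f_j$ under $\mu_i$ takes only the values $0$ and $1$, so $f_j$ is $\mu_i$-almost everywhere constant. This holds for every $i$, and therefore $f_j\in\mathcal V$.

**(2) ⇒ (1).** Let $B\subseteq\mathcal X_i$ be measurable with $\mathbf 1_B(x_{t+\Delta})=\mathbf 1_B(x_t)$ a.s. Then $f=\mathbf 1_Be_1$ and $M=I_k$ satisfy $(\star)$. By (2), $\mathbf 1_B\in\mathcal V$, so $\mathbf 1_B$ is $\mu_i$-almost everywhere constant and $\mu_i(B)\in\{0,1\}$. $\blacksquare$
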